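# The Group Capacity of Empirical Risk Minimization for 0-1 Losses, with Applications to Robust Generalization and Dataset Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much an exact empirical risk minimization (ERM) rule for a 0-1 loss must reveal about a group of $k$ of its $m$ training examples. Information is measured in total variation, under a worst-case distribution that may have noisy labels. Over classes of VC dimension $d$, the optimal worst-case value is $\Theta(\min\{1,\sqrt{dk\log(2k)/m}\})$. Thus the factor $\log m$ in the known guarantees can be replaced by the logarithm of the group size, and by nothing smaller. The obstruction is universal: for large $m$, every ERM rule on every infinite concept class reveals $\Omega(\min\{1,\sqrt{k\log(2k)/m}\})$. This yields a trichotomy for classes with at least two members. ERM can hide groups of size $o(m)$ if the class is finite, of size $o(m/\log m)$ if it is infinite with finite VC dimension, and of no size otherwise. The upper bound, stated for countable classes or discrete distributions, holds with high probability. It gives robust generalization at the optimal agnostic sample complexity.

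## 1. Introduction

Let $\mathcal H$ be a hypothesis space, $f:\mathcal H\times\mathcal Z\to\{0,1\}$ a loss, and $S=(z_1,\dots,z_m)$ an i.i.d. sample from a distribution $\mathcal D$. An ERM rule is any procedure $\mathcal L$, possibly randomized, that returns

$$\hat h\in\arg\min_{h\in\mathcal H}\Big\{F_S(h)=\frac1m\sum_{i=1}^m f(h,z_i)\Big\}.$$

If the loss class has VC dimension $d$, then $F_S(\hat h)$ is within $O(\sqrt{d/m})$ of the true risk $F(\hat h)$ in expectation. This says nothing about other criteria by which $\hat h$ may later be evaluated.

Uniform generalization (Alabdulmohsin, 2015) covers all bounded criteria at once. It is governed by the *variational information* $\mathcal J(X;Y)$, the total variation distance between the joint law of $(X,Y)$ and the product of its marginals. The *capacity* $C(\mathcal L)$ is the supremum over $\mathcal D$ of the variational information between $\hat h$ and one random training example. Our starting point is the following result.

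**Theorem 1** (Alabdulmohsin, 2018). *For $m\ge d$, the ERM rule that breaks ties by a fixed well-ordering of $\mathcal H$ satisfies*

$$C(\mathcal L)\le \frac3{\sqrt m}+\sqrt{\frac{1+d\log(2em/d)}{m}}.$$

*In binary classification, every ERM rule satisfies $C(\mathcal L)\ge\frac12(1-1/d)^m$.*

Hence a concept class admits an ERM rule of vanishing capacity exactly when its VC dimension is finite. We ask whether the logarithm in Theorem 1 reflects information that ERM really discloses. The answer depends on how many examples the criterion inspects together. An error rate inspects one, a ranking loss inspects two, and an audit of a contributed dataset inspects many.

**Definition 1** (Group Capacity). *Let $G=(z_{i_1},\dots,z_{i_k})$, where the indices form a uniformly random tuple of distinct elements of $\{1,\dots,m\}$, independent of $(S,\hat h)$. The group capacity is*

$$C_k(\mathcal L)=\sup_{\mathcal D}\mathcal J(\hat h;G).$$

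In particular, $C_1(\mathcal L)=C(\mathcal L)$. For $l:\mathcal H\times\mathcal Z^k\to[0,1]$, let $L(h)$ be the mean of $l(h,\cdot)$ under $\mathcal D^k$. Let $L_S(h)$ be its average over all $k$-tuples of training examples with distinct indices. By the definition of total variation,

$$\mathcal J(\hat h;G)=\sup_l\ \mathbb E\big[L_S(\hat h)-L(\hat h)\big].\tag{1}$$

Information about random subsets of the sample has been used in generalization bounds by Negrea et al. (2019) and Harutyunyan et al. (2021). For ERM, the closest result is due to Steinke & Zakynthinou (2020), who show that the well-ordered rule has conditional mutual information (CMI) at most $d\log m+2$. Splitting the indices at random into $\lfloor m/k\rfloor$ groups and applying the chain rule and Pinsker's inequality gives

$$\mathcal J(\hat h;G)\le2\sqrt{k\,\mathrm{CMI}/m},\tag{2}$$

and hence $C_k(\mathcal L)=O(\sqrt{dk\log m/m})$.

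Later work removes the logarithm for the classification loss itself. Hafez-Kolahi et al. (2020) do so by chaining. Hanneke & Wang (2026) obtain evaluated CMI $O(d)$ with an improper learner in the realizable case. Neither result controls arbitrary losses $l$. On the negative side, Haghifam et al. (2021) show that bounded CMI is impossible for proper learning of certain VC classes. A lower bound on CMI, however, does not give a bounded test that detects the training data, since (2) runs in the other direction.

## 2. Contributions

Our first contribution is a pair of lower bounds that hold for all exact ERM rules, however they break ties. For each $d$, we give one class of VC dimension $d$ on which $C_k(\mathcal L)=\Omega(\min\{1,\sqrt{dk\log(2k)/m}\})$ for all $k\le m$ (Theorem 2). We then prove the same bound, with $d$ replaced by $1$ and $m$ sufficiently large, for *every* infinite concept class of finite VC dimension (Theorem 3).

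Second, we prove a matching high-probability upper bound for the well-ordered rule (Theorem 4). It improves on the bound obtained from (2) by an unbounded factor whenever $k=m^{o(1)}$. The proof counts the hypotheses that an adversary can induce by controlling a random part of the sample. Together, these results refine the VC dichotomy of Theorem 1 into a trichotomy (Theorem 5).

Finally, we give two applications. Robust generalization (Cummings et al., 2016) is achievable at the optimal agnostic sample complexity. On any infinite VC class, under a suitable distribution, a group of $m/\log m$ examples can be detected with constant advantage.

## 3. Notation

We write $[n]=\{1,\dots,n\}$. Logarithms are natural. The symbols $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $d\ge1$, $1\le k\le m$, and

$$\Psi(d,k,m)=\min\Big\{1,\sqrt{dk\log(2k)/m}\Big\}.$$

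A *concept class* is a set of functions $\mathcal X\to\{\pm1\}$ with the misclassification loss. Its VC dimension equals that of its loss class.

To avoid questions of measurability, distributions are arbitrary when $\mathcal H$ is countable, with each $f(h,\cdot)$ measurable, and are countably supported otherwise. All our lower bounds use finitely supported distributions. As in Theorem 1, uncountable classes are well-ordered using the Axiom of Choice.

Besides elementary inequalities and Sauer's lemma, we use three published results.

- **Harris (1960).** Increasing events of independent signs satisfy $\mathbb P(E\cap E')\ge\mathbb P(E)\mathbb P(E')$.
- **Vapnik & Chervonenkis (1971).** For $m\ge\max\{d,2/\epsilon^2\}$, we have $\mathbb P(\sup_h|F(h)-F_S(h)|>\epsilon)\le4(2em/d)^de^{-m\epsilon^2/8}$.
- **Haussler (1995).** If $V\subseteq\{\pm1\}^N$ has VC dimension at most $d$ and $0<\epsilon\le1$, then $V$ is covered by at most $e(d+1)(2e/\epsilon)^d\le(30/\epsilon)^d$ Hamming balls of radius $\epsilon N$ centered in $V$.

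## 4. Lower Bounds for Empirical Risk Minimization

Call $\mathcal D$ *noisy* with finite *free set* $X_0\subseteq\mathcal X$ if it spreads mass $1/2$ uniformly over $X_0\times\{\pm1\}$ and puts the rest on instances outside $X_0$. An observation is *free* if its instance lies in $X_0$.

A test $T(h,G)\in[-1,1]$ is *odd* if it changes sign when the labels of all free observations in $G$ are flipped. An odd test has mean zero on a fresh group. Taking $l=(1+T)/2$ in (1) gives

$$\mathcal J(\hat h;G)\ge\tfrac12\,\mathbb E\,T(\hat h,G).\tag{3}$$

We construct odd tests for singletons and for thresholds. We then show that every infinite VC class can be forced to behave like one of the two.

**Lemma 1.** *If $B$ is a sum of $q$ independent uniform signs and $s\in[q]$, then $\mathbb P(B\ge\sqrt{qs/8})\ge e^{-3s}$.*

*Proof.* A sum of $n$ signs has fourth moment at most $3n^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt n/2$ with probability at least $3/32>e^{-3}$. Split the $q$ signs into $s$ parts of size at least $q/(2s)$, and require this event in each part. □

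### 4.1. Singletons

**Proposition 1.** *For all $d,k,m$, there is an $N$ with the following property. Let $\mathcal D$ be noisy with free set $[d]\times[N]$. Suppose that the restriction of $\hat h$ to the free set minimizes the error on the free observations, among patterns with at most one $+1$ in each of the $d$ rows. Then an odd test satisfies $\mathbb ET\ge c\,\Psi(d,k,m)$.*

*Proof.* Let $U$ be the set of free instances that $\hat h$ labels $+1$. Let $T$ be the label of the first member of $G$ whose instance lies in $U$, or $0$ if there is none. This test is odd.

Let $Q$ be the number of training examples with instance in $U$, and let $M$ be the sum of their labels. Write $B_{rj}$ for the label sum at the instance $(r,j)$. Optimality gives

$$M=\sum_{r\le d}M_r,\qquad M_r=\max\{0,B_{r1},\dots,B_{rN}\}.$$

Given $(S,\hat h)$, the group meets these $Q$ examples with probability at least $1-e^{-kQ/m}\ge Q/(m/k+Q)$. The first one it meets is uniform among them. By Cauchy–Schwarz and $\sqrt M\ge d^{-1/2}\sum_r\sqrt{M_r}$,

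$$\mathbb ET\ \ge\ \mathbb E\frac{M}{m/k+Q}\ \ge\ \frac{d\,(\mathbb E\sqrt{M_1})^2}{m/k+\mathbb EQ}.\tag{4}$$

Suppose first that $m\le2d$, and take $N=1$. Counting instances that appear exactly once, with label $+1$, gives

$$\mathbb EM\ge\frac m4\Big(1-\frac1{2d}\Big)^{m-1}\ge\frac m{4e}.$$

The first inequality in (4) then yields $\mathbb ET\ge1/(8e)$.

Now suppose that $m>2d$. Let $N\le k$ be the largest integer with $2dN\log(2N)\le m$. The counts $n_1,\dots,n_N$ of the instances in a row are binomial with mean $n=m/(2dN)\ge\log(2N)$. Since $\mathbb Ee^{n_j}\le e^{2n}$, we have $\mathbb E\max_jn_j\le\log N+2n\le3n$. Also $m/k\le2dn$. So the last denominator in (4) is at most $5dn$.

By Paley–Zygmund, $\mathbb P(n_j\ge n/2)\ge n/(4n+4)\ge1/10$. Hence, with probability at least $1/20$, at least $N/20$ instances of the first row have count at least $n/2$. Condition on sampled instances for which this holds, and put $s=\max\{1,\lfloor\frac13\log N\rfloor\}$. Each of these counts is at least $s$.

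The label sums at these instances are independent. By Lemma 1, each is at least $\sqrt{ns}/4$ with probability at least $e^{-3}/N$. Thus $\mathbb P(M_1\ge\sqrt{ns}/4)\ge c$, and (4) gives

$$\mathbb ET\ge c\sqrt{s/n}\ge c\sqrt{dN\log(2N)/m}.$$

If $N=k$, we are done. Otherwise, maximality gives $m<2d(N+1)\log(2N+2)\le8dN\log(2N)$, so $\mathbb ET\ge c$. □

**Theorem 2.** *For every $d$, there is a countable concept class of VC dimension $d$ on which every ERM rule satisfies $C_k(\mathcal L)\ge c\,\Psi(d,k,m)$ for all $1\le k\le m$.*

*Proof.* Let $\mathcal X=([d]\times\mathbb N)\cup\{\bot\}$. Take all functions that equal $-1$ at $\bot$ and have at most one $+1$ in each row. This class has VC dimension $d$. Apply Proposition 1 and (3), placing the non-free mass on $(\bot,-1)$. □

### 4.2. Thresholds

For thresholds, the logarithm comes from adding weak evidence over many scales. The next lemma converts such a sum into a bounded test. Let $\phi$ denote clipping to $[-5,5]$.

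**Lemma 2.** *Let $v\in[-1,1]^m$ satisfy $\#\{i:v_i\ge s\}\ge\#\{i:v_i\le-s\}$ for all $s>0$. Let $A$ be a uniform $k$-subset of $[m]$, and put*

$$X=\sum_{i\in A}v_i,\qquad\mu=\frac km\sum_iv_i,\qquad\nu=\frac km\sum_iv_i^2.$$

*Then $\mathbb E\phi(X)\ge0$. If $\nu\le1$, then $\mathbb E\phi(X)\ge\frac15\min\{1,\mu\}$.*

*Proof.* Pair the $j$-th most negative entry with the $j$-th largest positive entry. By hypothesis, all negative entries are paired and each pair has a nonnegative sum. Write $v_i=a_i+b_i$, where $a_i$ is the mean of the pair containing $i$, or $a_i=v_i$ if $i$ is unpaired. Then

$$0\le a_i\le1,\qquad |b_i|\le1,\qquad \sum_i a_i=\sum_i v_i,\qquad \sum_i b_i^2\le\sum_i v_i^2.$$

Put $Y=\sum_{i\in A}a_i$, $Z=\sum_{i\in A}b_i$, and $V=\sum_{i\in A}b_i^2$. Condition on the orbit of $A$ under swaps within pairs. Then $Y$ and $V$ are fixed, and $Z$ is symmetric with variance at most $V$. Conditionally,

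$$\mathbb E\phi(X)=\mathbb E[\phi(Y+Z)-\phi(Z)]\ge\min\{1,Y\}\,\mathbb P(|Z|\le4).$$

The right side is nonnegative, and it is at least $\min\{1,Y\}(1-V/16)$.

Now let $\nu\le1$ and $\mu>0$. Two distinct indices both lie in $A$ with probability at most $(k/m)^2$. Hence $\mathbb EY^2\le\mu(1+\mu)$ and $\mathbb E[YV]\le2\mu$. By Cauchy–Schwarz,

$$\mathbb E\min\{1,Y\}\ge\mathbb E\frac Y{1+Y}\ge\frac{\mu^2}{\mathbb E[Y(1+Y)]}\ge\frac\mu{2+\mu}\ge\frac13\min\{1,\mu\}.$$

Since $\mathbb EV\le1$, we also have $\mathbb E[\min\{1,Y\}V]\le2\min\{1,\mu\}$. The claim follows because $\frac13-\frac18>\frac15$. □

**Proposition 2.** *Let $m$ exceed a suitable absolute constant, and put $R=\lceil k^{1/6}\rceil$ and $N=2R$. Let $\mathcal D$ be noisy with free set $[N]$. For $0\le t\le N$, let $h_t(x)=+1$ exactly when $x\le t$. Suppose that $\hat h$ restricts to a pattern $h_{\hat t}$ that minimizes the error on the free observations among these patterns. Then an odd test satisfies $\mathbb ET\ge c\,\Psi(1,k,m)$.*

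*Proof.* For each $t$, list $R$ points leading away from the threshold. Set $p_r^t=t-r+1$ if $t\ge R$, and $p_r^t=t+r$ otherwise. Define

$$B_r^t=\sum_{i:\ x_i\in\{p_1^t,\dots,p_r^t\}}h_t(x_i)y_i.$$

Moving the threshold across these $r$ points increases the number of errors by $B_r^t$. Therefore $B_r^{\hat t}\ge0$ for all $r\in[R]$.

Let $H=\sum_{r\le R}1/r$, $\kappa=\sqrt{R/(kH)}\le1$, and $u_r=\kappa/\sqrt r$ for $r\le R$, with $u_{R+1}=0$. Set $w_t(x,y)=u_rh_t(x)y$ if $x=p_r^t$, and $w_t=0$ elsewhere. Our odd test is

$$T=\tfrac15\,\phi\Big(\sum_{z\in G}w_{\hat t}(z)\Big).$$

The vector $v_i=w_{\hat t}(z_i)$ satisfies the hypothesis of Lemma 2, because each difference of counts there equals $0$ or some $B_r^{\hat t}$. So $\mathbb E[T\mid S,\hat h]\ge0$ always.

Let $n=m/(2N)$, and note that $N\le4m^{1/6}$. By Chebyshev's inequality, all free instances have counts in $[n/2,2n]$ with probability at least $1-4N/n\ge1/2$. Condition on sampled instances for which this holds. Then

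$$\nu\le(k/m)\,2n\kappa^2H=1/2.$$

Let $E_t$ be the event that $t$ is the unique minimizer. A sum of $q$ signs vanishes with probability at most $q^{-1/2}$. So, for large $m$,

$$\sum_t\mathbb P(E_t)\ge1-N^2\sqrt{2/n}\ge1-64m^{-1/12}\ge1/2.$$

Both $E_t$ and $\{B_r^t\ge\sqrt{rn}/4\}$ are increasing in the independent signs $h_t(x_i)y_i$ of the free observations. The second event has probability at least $e^{-3}$, by Lemma 1 with $s=1$. Applying Harris's inequality and summing over $t$ gives

$$\mathbb P\big(B_r^{\hat t}\ge\sqrt{rn}/4\big)\ge e^{-3}/2\qquad\text{for every }r\in[R].\tag{5}$$

Give the index $r$ the weight $\omega_r=(u_r-u_{r+1})\sqrt r$. Summation by parts shows that

$$\sum_r\omega_r=\sum_ru_r(\sqrt r-\sqrt{r-1})\ge\kappa H/2.$$

Let $\Phi\in[0,1]$ be the weighted fraction of indices for which the event in (5) occurs. Then $\mathbb E\Phi\ge e^{-3}/2$, and

$$\mu=\frac km\sum_r(u_r-u_{r+1})B_r^{\hat t}\ \ge\ \frac km\cdot\frac{\sqrt n}4\cdot\frac{\kappa H}2\,\Phi=\frac\Phi{16}\sqrt{\frac{kH}m}.$$

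Lemma 2 now gives $\mathbb ET\ge c\min\{1,\sqrt{kH/m}\}$. Finally, $H\ge\log(R+1)\ge\frac17\log(2k)$. □

### 4.3. Arbitrary Infinite Classes

Large classes are known to contain singletons, their complements, or thresholds (Balogh & Bollobás, 2005). Containment is not enough here, because ERM may prefer other hypotheses. We exclude those hypotheses with a bounded number of labeled *anchors*. The argument uses the alternation technique for indiscernible sequences from model theory (see Simon, 2015).

**Lemma 3.** *Let $\mathcal H$ be an infinite concept class of VC dimension $d<\infty$. After possibly exchanging the two labels, one of the following families of patterns on $[N]$ can be chosen:*

1. *the thresholds $h_0,\dots,h_N$;*
2. *the patterns with at most one $+1$.*

*The choice is independent of $N$ and has this property. For every $N$, there are between $1$ and $4d+2$ labeled anchors, and $N$ further points, such that the hypotheses agreeing with the anchors induce exactly the chosen family on those points.*

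*Proof.* Since $\mathcal H$ is infinite, there is an infinite sequence of points, any two of which receive different labels from some hypothesis. By Ramsey's theorem, it has nested infinite subsequences $X_1\supseteq X_2\supseteq\cdots$ such that $\mathcal H$ induces the same set $W_j$ of words on every increasing $j$-tuple from $X_j$.

Let $W=\bigcup_jW_j$. Deleting any fixed position maps $W_{j+1}$ onto $W_j$. Hence $W$ is closed under taking nonempty subsequences. Also, at any position of a word in $W$, some letter can be inserted without leaving $W$.

A *run* is a maximal block of equal letters. A word with $2d+2$ runs contains every word of length $d+1$ as a subsequence, which is impossible in $W$. On the other hand, $W_2$ contains a nonconstant word. So the maximum number of runs in $W$ lies between $2$ and $2d+1$.

Among the words attaining this maximum whose runs all have length at most two, choose a longest word $u$. Then $|u|\le4d+2$. An insertion cannot create a new run, which has three consequences:

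- Runs of length two can be lengthened arbitrarily, by inserting inside them.
- The first and last runs of $u$ have length two. Otherwise, inserting at that end would contradict the choice of $u$.
- No two adjacent runs of $u$ both have length one. Otherwise, inserting between them would contradict the choice of $u$.

Suppose that two adjacent runs have length two, so that $u=u'\,aa\,bb\,u''$ with $a\ne b$. Use the letters of $u$ as anchor labels, and place $N$ further points between $aa$ and $bb$. All points are taken from a sufficiently late $X_j$. Since no new run can appear, only the patterns $a^tb^{N-t}$ occur on the further points. Lengthening the two runs produces all of them. This is the first family.

Otherwise, the second run has length one, so $u=aa\,b\,aa\,u''$. Replace this $b$ by $N$ further points, and use the other letters as anchor labels. A pattern with two $b$'s would put $aa\,bb\,aa\,u''$ in $W$, contradicting the choice of $u$. Lengthening the neighboring runs produces every pattern with one $b$. Lengthening and then deleting $b$ produces the pattern with none. This is the second family. □

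**Theorem 3.** *Let $\mathcal H$ be any infinite concept class of VC dimension $d<\infty$. There is an $m_0$, depending only on $d$, such that every ERM rule satisfies*

$$C_k(\mathcal L)\ge c\min\Big\{1,\sqrt{k\log(2k)/m}\Big\}\qquad\text{for all } m\ge m_0,\ 1\le k\le m.$$

*Proof.* Apply Lemma 3. Choose $N$ from Proposition 2 for the first family, or from Proposition 1 with one row for the second. Let $\mathcal D$ be noisy on the $N$ further points, with its remaining mass uniform on the labeled anchors.

A hypothesis that agrees with the anchors has risk $1/4$. Every other hypothesis has risk at least $1/4+1/(8d+4)$. By the Vapnik–Chervonenkis inequality, for $m\ge m_0(d)$, all empirical minimizers agree with the anchors except with probability at most $1/m$. When they do, $\hat h$ minimizes the free error over the chosen family.

On the exceptional event, replace $\hat h$ by such a minimizer. The relevant proposition then applies, and the replacement changes $\mathbb ET$ by at most $2/m$. By (3), $C_k(\mathcal L)\ge c\,\Psi(1,k,m)-1/m$. Since $\Psi(1,k,m)\ge\sqrt{\log2/m}$, enlarging $m_0$ absorbs the last term. □

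**Remark 1.** Taking $k=\lceil\sqrt m\rceil$ in (2) shows that every ERM rule on such a class has worst-case CMI $\Omega(\log m)$. So the upper bound of the next section cannot be obtained by improving the CMI estimate in (2).

## 5. A Matching Upper Bound

In this section, $f$ is any 0-1 loss whose loss class has VC dimension at most $d$. The rule $\mathcal L$ returns the least empirical minimizer under a fixed well-ordering. It is defined on samples of every size, including zero, and ignores their order.

We use a property familiar from stability analyses of ERM (see, e.g., Mukherjee et al., 2006).

**Monotonicity.** *If $\mathcal L$ returns $h$, it still returns $h$ after we add examples with $f(h,z)=0$ or remove examples with $f(h,z)=1$.*

Indeed, these operations cannot decrease the total loss of any hypothesis relative to that of $h$. So the set of minimizers can only shrink, and it still contains $h$.

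### 5.1. Counting Reachable Hypotheses

We first bound a Shtarkov sum (Shtarkov, 1987). Estimating such sums by chaining goes back to Opper & Haussler (1999) and Cesa-Bianchi & Lugosi (2001).

**Lemma 4.** *Let $V\subseteq\{\pm1\}^N$ have VC dimension at most $d$, let $0<\rho\le1$, and let $\xi$ be uniform on $\{\pm1\}^N$. Put $P_\sigma=\prod_i(1+\rho\sigma_i\xi_i)$. Then*

$$\mathbb E\max_{\sigma\in V}P_\sigma\le(e+N\rho^2/d)^{Cd}.$$

*Proof.* Each $P_\sigma$ has mean one. If $\rho>1/2$, Sauer's bound $|V|\le(e+eN/d)^d$ therefore suffices.

Let $\rho\le1/2$. Put $\epsilon=\min\{1,d/(N\rho^2)\}$ and $r=\epsilon N$, so that $\rho^2r\le d$. Cover $V$ by at most $(30/\epsilon)^d$ balls of radius $r$. Fix a center $\tau$, and let $V_\tau$ be the part of $V$ in its ball.

Let $\mathbb E_\tau$ denote expectation under the law with density $P_\tau$. Under this law, the signs $\eta_i=\tau_i\xi_i$ are independent with mean $\rho$. With $\lambda=\log\frac{1+\rho}{1-\rho}\le3\rho$,

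$$\frac{P_\sigma}{P_\tau}=\exp\Big(-\lambda\sum_{i:\sigma_i\ne\tau_i}\eta_i\Big)\le e^{\lambda X_\sigma},\qquad X_\sigma=\sum_{i:\sigma_i\ne\tau_i}(\rho-\eta_i).$$

If $\sigma$ and $\sigma'$ are at Hamming distance $D$, Hoeffding's lemma gives $\mathbb E_\tau e^{s(X_\sigma-X_{\sigma'})}\le e^{s^2D/2}$.

For $\sigma\in V_\tau$, set $\pi_0\sigma=\tau$. For $j\ge1$, let $\pi_j\sigma$ be a nearest center in Haussler's cover of radius $4^{-j}r$. Eventually $\pi_j\sigma=\sigma$, so $X_\sigma$ is a finite sum of increments $X_{\pi_j\sigma}-X_{\pi_{j-1}\sigma}$. At level $j$, there are at most $(30\cdot4^j/\epsilon)^{2d}$ possible increments, each with $D\le5\cdot4^{-j}r$.

Apply Hölder's inequality with exponents $2^j$, and bound the maximum of the exponentials at each level by their sum. This gives

$$\log\mathbb E_\tau\max_{\sigma\in V_\tau}e^{\lambda X_\sigma}\le\sum_{j\ge1}2^{-j}\Big(2d\log\frac{30\cdot4^j}\epsilon+\frac52\lambda^2r\Big)\le2d\log\frac1\epsilon+Cd.$$

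Summing over the centers bounds $\mathbb E\max_\sigma P_\sigma$ by $e^{Cd}\epsilon^{-3d}$. □

For i.i.d. observations $z_1,z_2,\dots$, write $z_I=(z_i)_{i\in I}$ and define

$$\mathcal R(a,b)=\mathbb E\,\#\{\mathcal L(z_I):[a]\subseteq I\subseteq[b]\}.$$

This counts the outputs available to an adversary who sees all $b$ observations and decides which of the last $b-a$ to include.

**Proposition 3.** *For integers $0\le n\le m$,*

$$\mathcal R(m-n,m+n)\le\Big(e+\frac{n^2}{md}\Big)^{Cd}.$$

In particular, control over $\sqrt{md}$ random examples yields only $e^{O(d)}$ outputs in expectation, however large $m$ is.

*Proof.* Put $\rho=\min\{1,(n+2\sqrt m)/m\}$. Draw independent uniform variables $U_1,\dots,U_{2m}$ on $[0,1]$, and let

$$A=\{i:U_i\le(1-\rho)/2\},\qquad B=\{i:U_i\le(1+\rho)/2\}.$$

With probability at least $3/4$, we have $|A|\le m-n$ and $|B|\ge m+n$. This is immediate if $\rho=1$, and follows from Chebyshev's inequality otherwise. Since $\mathcal R(a,b)$ is nonincreasing in $a$ and nondecreasing in $b$, exchangeability gives

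$$\tfrac34\,\mathcal R(m-n,m+n)\le\mathbb E\,\#\{\mathcal L(z_I):A\subseteq I\subseteq B\}.\tag{6}$$

Fix $z_1,\dots,z_{2m}$. For each $h$, define

$$I_h=A\cup\{i\in B:f(h,z_i)=0\},\qquad\sigma_{h,i}=1-2f(h,z_i).$$

By monotonicity, if $h$ is counted in (6), then $\mathcal L(z_{I_h})=h$. Moreover, $I_h$ contains each $i$ independently with probability $(1+\rho\sigma_{h,i})/2$. The expected count is therefore at most

$$\sum_h\ \sum_{I:\,\mathcal L(z_I)=h}\mathbb P(I_h=I)\ \le\sum_{I\subseteq[2m]}\max_h\mathbb P(I_h=I)=\mathbb E_\xi\max_h\prod_{i\le2m}(1+\rho\sigma_{h,i}\xi_i).$$

Apply Lemma 4, noting that $2m\rho^2/d\le4n^2/(md)+16$. □

### 5.2. Uniform Generalization Bound

Steinke & Zakynthinou (2020) count the outputs obtainable by swapping the entire sample with a ghost sample. We allow swaps only in a small random part of it.

**Lemma 5.** *Assume $kd\le m$. Let $Z_1,\dots,Z_q$ be disjoint blocks of $k$ training examples, where $q=\lfloor m/k\rfloor$. For every $l:\mathcal H\times\mathcal Z^k\to[0,1]$ and every $\theta\in[0,1]$,*

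$$\mathbb E\prod_{j\le q}\Big(1+\theta\big(l(\hat h,Z_j)-L(\hat h)\big)\Big)\le\Big(ek+\frac{m\theta^2}d\Big)^{Cd}.$$

*Proof.* Put $Z_j^0=Z_j$, and draw independent ghost blocks $Z_j^1\sim\mathcal D^k$. Let $J\subseteq[q]$ contain each index independently with probability $\theta$. Conditioning on $S$ shows that the left side equals

$$\mathbb E\prod_{j\in J}\big(1+l(\hat h,Z_j^0)-l(\hat h,Z_j^1)\big).$$

For $u\in\{0,1\}^J$, let $h_u$ be the output when each block $j\in J$ is replaced by $Z_j^{u_j}$. Swapping blocks with their ghosts preserves the joint law. Averaging over all swaps, the last display equals

$$\mathbb E\sum_up_{h_u}(u),\qquad p_h(u)=\prod_{j\in J}\frac{1+l(h,Z_j^{u_j})-l(h,Z_j^{1-u_j})}2.$$

For each fixed $h$, the function $p_h$ is a probability distribution on $\{0,1\}^J$. So the sum is at most the number of distinct hypotheses $h_u$. With $K=|J|$, Proposition 3 bounds its expectation by

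$$\mathbb E\,\mathcal R(m-kK,m+kK)\le\mathbb E\Big(e+\frac{k^2K^2}{md}\Big)^p,$$

where $p$ is $d$ times an absolute integer constant.

Since $K$ is binomial, $\mathbb E[Kg(K)]\le q\theta\,\mathbb Eg(K+1)$ for nondecreasing $g$. Hence $\mathbb E(a+K)^s\le(a+q\theta)\,\mathbb E(a+1+K)^{s-1}$ for $a\ge0$ and integers $s\ge1$. Iterating gives $\|K\|_{2p}\le q\theta+2p$. Therefore

$$\Big\|e+\frac{k^2K^2}{md}\Big\|_p\le e+\frac{2m\theta^2}d+\frac{8k^2p^2}{md}\le e+\frac{2m\theta^2}d+Ck,$$

where the last step uses $kd\le m$. Raising to the power $p$ proves the lemma. □

**Theorem 4.** *Let $\mathcal L$ be the well-ordered ERM rule for a 0-1 loss class of VC dimension at most $d$. Assume that $\mathcal H$ is countable or $\mathcal D$ is countably supported. For each $l:\mathcal H\times\mathcal Z^k\to[0,1]$ and each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|L_S(\hat h)-L(\hat h)|\le C\sqrt{\frac{k\,\big(d\log(2k)+\log(2/\delta)\big)}m}.$$

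*Consequently, $C_k(\mathcal L)\le C\,\Psi(d,k,m)$.*

*Proof.* Put $\Lambda=d\log(2k)+\log(2/\delta)$ and $\theta=\sqrt{k\Lambda/m}$. The claim is trivial if $\theta>1/2$. Assume $\theta\le1/2$, which implies $kd\le m$.

Let $\Delta=L_S(\hat h)-L(\hat h)$. Following Hoeffding (1963), write $\Delta$ as the average of $\frac1q\sum_j(l(\hat h,Z_j)-L(\hat h))$ over all permutations of the sample. These permutations leave $\hat h$ unchanged. We combine Jensen's inequality, the bound $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and Lemma 5 to obtain

$$\log\mathbb Ee^{q\theta\Delta}\le q\theta^2+Cd\log(ek+k\Lambda/d)\le q\theta^2+C\Lambda.$$

By Markov's inequality, $\Delta\le\theta+C\Lambda/(q\theta)$ with probability at least $1-\delta/2$. Since $q\ge m/(2k)$, we have $q\theta^2\ge\Lambda/2$, so this bound is at most $C\theta$.

Applying the same argument to $1-l$ gives the other tail. Integrating the tail and using (1) gives the capacity bound. □

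### 5.3. A Trichotomy

Theorems 2 and 4 determine the optimal worst-case group capacity, up to absolute constants, for all $d$, $k$ and $m$. For a fixed class, we obtain the following classification.

**Theorem 5.** *Let $\mathcal H$ be a concept class with at least two members. Let $C_k^\star$ be the infimum of $C_k(\mathcal L)$ over its ERM rules, under the conventions of Section 3. For all sufficiently large $m$ and all $1\le k\le m$:*

1. *If $\mathcal H$ is finite, then $c\sqrt{k/m}\le C_k^\star\le\sqrt{k\log|\mathcal H|/m}$.*
2. *If $\mathcal H$ is infinite with VC dimension $d<\infty$, then $c\,\Psi(1,k,m)\le C_k^\star\le C\,\Psi(d,k,m)$.*
3. *If $\mathcal H$ has infinite VC dimension, then $C_k^\star\ge1/2$.*

*Proof.* For the lower bound in the first case, choose a point $x$ at which $\mathcal H$ takes both labels. Let $\mathcal D$ be uniform on $\{x\}\times\{\pm1\}$. Lemma 2 applies to $v_i=\hat h(x)y_i/\sqrt k$, with $\nu=1$ and $\mu=\sqrt k\,|\sum_iy_i|/m$. By Lemma 1, $\mu\ge\sqrt{k/(8m)}$ with probability at least $e^{-3}$. The test $\phi(X)/5$ has mean zero on a fresh group, so (3) gives the claim.

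For the upper bound, use the well-ordered rule and the blocks of Lemma 5. Independence and symmetry give $q\,I(\hat h;G)\le I(\hat h;S)\le\log|\mathcal H|$, where $I$ is Shannon information. Now apply Pinsker's inequality, as in Alabdulmohsin (2018).

The second case is Theorems 3 and 4.

The third case is the limiting form of Theorem 1. Put uniformly random labels on a shattered set whose size tends to infinity. The training error of every ERM rule is zero with probability tending to one, while its true error is $1/2$. □

**Remark 2.** The same three kinds of classes appear in the universal rates of agnostic ERM (Hanneke & Xu, 2025). That result concerns the excess risk under a fixed distribution, whereas Theorem 5 concerns worst-case information.

## 6. Applications

### 6.1. Robust Generalization at the Optimal Sample Complexity

A rule is $(\epsilon,\delta)$-*robustly generalizing* if no analyst who sees its output can, with probability exceeding $\delta$, find a $[0,1]$-valued statistic whose empirical and true means differ by more than $\epsilon$. Cummings et al. (2016) achieve this for VC classes by sample compression, with a logarithmic overhead in sample size. That overhead is unnecessary in the agnostic setting.

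**Corollary 1.** *Under the assumptions of Theorem 4, let*

$$m\ge C\,\frac{d+\log(2/\delta)}{\epsilon^2}.$$

*Then the well-ordered ERM rule is $(\epsilon,\delta)$-robustly generalizing, and its excess risk is at most $\epsilon$ with probability at least $1-\delta$.*

*Proof.* Once the analyst's coins are fixed, the chosen statistic has the form $l(\hat h,\cdot)$. Apply Theorem 4 with $k=1$. For the excess risk, apply it with $l=f$, and apply Hoeffding's inequality to a fixed hypothesis whose risk is within $\epsilon/3$ of the infimum. □

For concept classes and small $\epsilon,\delta$, this sample size is necessary up to a constant factor for agnostic learning alone (Anthony & Bartlett, 1999).

### 6.2. Dataset Inference

In dataset inference (Maini et al., 2021), an auditor pools evidence from several records to decide whether they were used in training. In our setting, $\mathcal J(\hat h;G)$ is the best advantage of an auditor who knows $\mathcal D$ and the learning rule, and must distinguish $G$ from a fresh group.

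**Corollary 2.** *Fix a class as in Theorem 5, and let $1\le k=k(m)\le m$. If the class is finite, then $C_k^\star\to0$ if and only if $k=o(m)$. If it is infinite with finite VC dimension, then $C_k^\star\to0$ if and only if $k=o(m/\log m)$.*

*Proof.* Apply Theorem 5. The conditions $k\log(2k)=o(m)$ and $k\log m=o(m)$ are equivalent, as one sees by treating $k\le\sqrt m$ and $k>\sqrt m$ separately. □

For the well-ordered rule, the advantage on one record is $O(\sqrt{d/m})$. If the worst-case advantage grew like $\sqrt k$, groups of $m/\log m$ records would be asymptotically undetectable. Theorem 3 shows that this scaling fails on every infinite VC class, including thresholds on the line.

## 7. Conclusion

For exact ERM with a 0-1 loss, the optimal worst-case group capacity at VC dimension $d$ is $\Theta(\min\{1,\sqrt{dk\log(2k)/m}\})$. The logarithm in the earlier guarantees disappears for groups of constant size and is necessary for groups of polynomial size. Every infinite concept class of finite VC dimension exhibits it, and no finite class does. Our lower bounds use noisy labels and exact minimization. They do not determine the optimal group capacity of approximate minimizers or of learners restricted to realizable data.
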